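\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate,1]{label={\rm(\roman*)}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\D}{\mathrm{D}_{f}}
\newcommand{\CC}{\overrightarrow{CC}_{\mathcal{S}}}
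\newcommand{\bP}[1]{\overleftarrow{\mathrm{P}}^{f}_{#1}}
\newcommand{\fP}[1]{\overrightarrow{\mathrm{P}}^{f}_{#1}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}

\begin{document}

\title{Bregman Circumcenters: Convergence without Demiclosedness, and Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Ouyang proved that the forward Bregman circumcenter method induced by finitely many
Bregman isometries converges weakly to a common fixed point, under five additional
hypotheses on the operators and on the iterates.

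We replace all five by one mild condition on the Legendre function alone, and we
identify the limit as the forward Bregman projection of the starting point onto the
common fixed point set. The condition holds, for instance, for all separable and all
strongly convex Legendre functions. In finite dimensions, if the Hessian at the limit is
positive definite, the convergence is linear, with a rate bound that depends only on the
isometries. For a single surjective isometry we prove norm convergence for every Legendre
function. Two counterexamples show that this unconditional result is sharp: the method can
diverge for two commuting surjective isometries in $\RR^{18}$, and it can fail to converge
weakly for one nonsurjective isometry and a Legendre function with full domain.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 90C48, 47H09; Secondary 90C25, 65K05, 52A41.

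\noindent{\bfseries Keywords:}
Bregman distance, Legendre function, Bregman isometry, forward Bregman circumcenter,
forward Bregman projection, weak convergence, linear convergence, counterexample.
}

\section{Introduction}

In what follows, $\NN=\{0,1,2,\ldots\}$, $\I:=\{1,\ldots,m\}$ with $m\geq1$, and
\[
\boxed{\ \HH \text{ is a real Hilbert space, } f \text{ is a Legendre function on } \HH,
\text{ and } U:=\inte\dom f.\ }
\]

Circumcenter methods were introduced by Behling, Bello-Cruz and Santos \cite{BBS1,BBS2}
to speed up projection and reflection methods. Under the Euclidean distance, Bauschke,
Ouyang and Wang studied the weak and linear convergence of the methods induced by isometries
\cite{BOW1,BOW2}; see \cite{Bello} for a recent sharp rate. Circumcenters with respect to
the Bregman distance $\D$ are due to Ouyang and Wang \cite{OW}.

Let $T_{1},\ldots,T_{m}$ preserve $\D$ and have a common fixed point in $U$. Starting from
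$x_{0}\in U$, the forward Bregman circumcenter method takes for $x_{k+1}$ the point $c\in U$
of $\aff\{x_{k},T_{1}x_{k},\ldots,T_{m}x_{k}\}$ with
$\D(x_{k},c)=\D(T_{1}x_{k},c)=\cdots=\D(T_{m}x_{k},c)$. Ouyang
\cite[Theorems~4.12 and 4.14]{Ouyang} showed that $(x_{k})_{k\in\NN}$ converges weakly to
some common fixed point in $U$, provided that
\begin{enumerate}[label={\rm(H\arabic*)}]
\item $\cap_{i\in\I}\Fix T_{i}$ is closed and convex;
\item the circumcenter mapping is at most single-valued on $U$;
\item each $T_{i}$ is \emph{$f$-demiclosed}: if $u_{k}\in U$, $u_{k}\weakly u\in U$ and
$\D(u_{k},T_{i}u_{k})\to0$, then $T_{i}u=u$;
\item every weak sequential cluster point of $(x_{k})_{k\in\NN}$ belongs to $U$;
\item $\D(x_{k},x_{k+1})\to0$ implies $(\forall i\in\I)$ $\D(x_{k},T_{i}x_{k})\to0$.
\end{enumerate}
To our knowledge, this is the best convergence theorem available under general Bregman
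distances. Hypotheses (H4) and (H5) concern the unknown iterates, and the study of (H5),
a substitute for the triangle inequality, was left open in \cite{Ouyang}.

Our goal is to remove these hypotheses as far as possible. We obtain the following results.
\begin{itemize}
\item[\textbf{R1:}] Theorem~\ref{thm:main} gives weak convergence without any of
(H1)--(H5) whenever $f$ is \emph{weakly consistent} (Definition~\ref{def:wc}), and it
identifies the limit. For an arbitrary Legendre function, it gives convergence criteria
that contain the theorem of \cite{Ouyang}, and it gives \emph{norm} convergence when $m=1$
and $T_{1}(U)=U$.
\item[\textbf{R2:}] Theorem~\ref{thm:linear} provides a linear rate in finite dimensions.
It applies to every finite family of Bregman isometries of the classical entropies
with a common fixed point in $U$ (Corollary~\ref{cor:entropy}).
\item[\textbf{R3:}] Examples~\ref{ex:finite} and \ref{ex:infinite} show that the method can
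diverge if either $m=1$ or $T_{1}(U)=U$ is given up. In particular, weak consistency cannot
be omitted, and none of (H3), (H4), (H5) holds automatically.
\end{itemize}

Section~\ref{sec:prelim} contains background material and introduces weak consistency.
Section~\ref{sec:iso} describes the common fixed points of Bregman isometries; this
description takes the place of demiclosedness. The convergence theorems and the
counterexamples are in Section~\ref{sec:method}.

Our notation follows \cite{Ouyang}. We write $\Gamma_{0}(\HH)$ for the proper lower
semicontinuous convex functions on $\HH$, and $\inte$, $\bd$, $\aff$, $\conv$ for interior,
boundary, affine hull and convex hull. The arrows $\to$ and $\weakly$ denote norm and weak
convergence. In sequence spaces, $x(l)$ is the $l$th coordinate of $x$ and $e_{l}$ is the
$l$th unit vector. For positive sequences, $a_{k}\asymp b_{k}$ means that $a_{k}=O(b_{k})$
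and $b_{k}=O(a_{k})$.

\section{Bregman distances and projections}\label{sec:prelim}

\begin{definition}{\rm\cite[Definitions~5.2, 7.1 and Theorem~5.6]{BBC1}}
A function $f\in\Gamma_{0}(\HH)$ is \emph{Legendre} if it has both of the following properties.
\begin{enumerate}
\item $\dom\partial f=U\neq\varnothing$, $f$ is G\^ateaux differentiable on $U$, and
$\norm{\nabla f(u_{k})}\to\infty$ whenever $u_{k}\in U$ and $u_{k}\to u\in\bd U$.
\item $f$ is strictly convex on $U$, and $(\partial f)^{-1}$ is locally bounded on its domain.
\end{enumerate}
Its \emph{Bregman distance} is $\D(x,y):=f(x)-f(y)-\innp{\nabla f(y),x-y}$, for $x\in\HH$
and $y\in U$. The \emph{backward Bregman projection} $\bP{C}(y)$ is the minimizer of
$\D(\cdot,y)$ over $C$, and the \emph{forward Bregman projection} $\fP{C}(x)$ is the
minimizer of $\D(x,\cdot)$ over $C\cap U$, whenever these exist and are unique.
\end{definition}

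Expanding the definition gives the three point identity
\begin{equation}\label{eq:three}
(\forall u,v,w\in U)\quad \D(u,w)+\D(w,v)-\D(u,v)=\innp{\nabla f(v)-\nabla f(w),u-w}.
\end{equation}

\begin{fact}{\rm\cite[Lemma~7.3]{BBC1}}\label{fact:D}
Let $y\in U$. Then $\D(\cdot,y)$ is nonnegative, vanishes only at $y$, and has bounded
sublevel sets.
\end{fact}

Like $f$, the function $\D(\cdot,y)$ is lower semicontinuous on $\HH$, and it is continuous
and strictly convex on $U$. Moreover, for distinct $x,y\in U$,
\begin{equation}\label{eq:strict}
\innp{\nabla f(x)-\nabla f(y),x-y}=\D(x,y)+\D(y,x)>0.
\end{equation}

\begin{fact}{\rm\cite[Corollary~7.9]{BBC1}, \cite[Theorem~2.9(i)]{OW}}\label{fact:P}
Let $L$ be a closed affine subspace that meets $U$, and let $y\in U$. Then $\bP{L}(y)$
exists, and it is the only point $c\in L\cap U$ with $\nabla f(c)-\nabla f(y)\perp L-L$.
Furthermore, $(\forall u\in L)$ $\D(u,y)=\D(u,c)+\D(c,y)$.
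\end{fact}

\begin{fact}{\rm\cite[Theorem~26.1]{Rock}, \cite[Theorem~5.11]{BBC1}}\label{fact:Rn}
Let $g\in\Gamma_{0}(\RR^{n})$ be differentiable and strictly convex on
$\inte\dom g\neq\varnothing$, with no subgradient at any point of $\bd\dom g$. Then $g$ is
Legendre.
\end{fact}

A standard assumption for Bregman algorithms, often called sequential consistency, is that
$\D(u_{k},v_{k})\to0$ forces $u_{k}-v_{k}\to0$ for bounded sequences (see \cite{BI,BBC2}).
The following weaker property will be enough.

\begin{definition}\label{def:wc}
We call $f$ \emph{weakly consistent} if, for all bounded sequences $(u_{k})_{k\in\NN}$ and
$(v_{k})_{k\in\NN}$ in $U$ on which $f$ is bounded,
\[
\D(u_{k},v_{k})\to0\quad\Rightarrow\quad u_{k}-v_{k}\weakly0.
\]
\end{definition}

Item (ii) of the next lemma is essentially an observation of Solodov and Svaiter \cite{SS}.

\begin{lemma}\label{lem:wc}
Each of the following conditions implies that $f$ is weakly consistent.
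\begin{enumerate}
\item $f$ is uniformly convex on bounded subsets of $U$.
\item $\dim\HH<\infty$, and $f|_{\dom f}$ is continuous and strictly convex. The latter
holds whenever $\dom f$ is open.
\item $\HH$ is $\RR^{n}$ or $\ell^{2}$, and $f(x)=\sum_{l}\varphi_{l}(x(l))$ on $U$, where
each $\varphi_{l}\in\Gamma_{0}(\RR)$ is strictly convex.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $J_{f}(u,v):=\frac12f(u)+\frac12f(v)-f(\frac{u+v}{2})$. For $u,v\in U$ we have
$J_{f}(u,v)=\frac12\D(u,v)-\D(\frac{u+v}{2},v)$. Take sequences as in
Definition~\ref{def:wc} with $\D(u_{k},v_{k})\to0$. Then $J_{f}(u_{k},v_{k})\to0$.

(i): By the definition of uniform convexity, $u_{k}-v_{k}\to0$.

(ii): Let $(u,v)$ be a cluster point of $(u_{k},v_{k})_{k\in\NN}$. Lower semicontinuity gives
$u,v\in\dom f$, continuity gives $J_{f}(u,v)=0$, and strict convexity gives $u=v$.

(iii): Fix $l$, and put $s_{k}:=u_{k}(l)$ and $t_{k}:=v_{k}(l)$. By convexity,
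\[
0\leq J_{\varphi_{l}}\big(\tfrac{3s_{k}+t_{k}}{4},\tfrac{s_{k}+3t_{k}}{4}\big)
\leq J_{\varphi_{l}}(s_{k},t_{k})\leq J_{f}(u_{k},v_{k})\to0.
\]
If $(s_{k},t_{k})_{k\in\NN}$ had a cluster point $(s,t)$ with $s\neq t$, then
$J_{\varphi_{l}}$ would vanish at the pair of distinct interior points $\frac{3s+t}{4}$,
$\frac{s+3t}{4}$ of $\dom\varphi_{l}$, which is impossible. So the bounded sequence
$(u_{k}-v_{k})_{k\in\NN}$ tends to $0$ coordinatewise, hence weakly.
\end{proof}

\section{Fixed points of Bregman isometries}\label{sec:iso}

\begin{definition}
A \emph{Bregman isometry} is a mapping $T\colon U\to U$ such that
$(\forall x,y\in U)$ $\D(Tx,Ty)=\D(x,y)$.
\end{definition}

Every Bregman isometry in the sense of \cite[Definition~4.7]{Ouyang}, where $x$ ranges over
$\dom f$, restricts to one in this sense. By the chain rule, a bounded linear operator $T$
with $T(U)\subseteq U$ and $f\circ T=f$ is a Bregman isometry in both senses. From now on,
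\[
\boxed{\ T_{1},\ldots,T_{m}\text{ are Bregman isometries and }
F:=\{y\in U:(\forall i\in\I)\ T_{i}y=y\}\neq\varnothing.\ }
\]
Fix $z\in F$ and write $v^{\sharp}:=\nabla f(v)-\nabla f(z)$ for $v\in U$. By \eqref{eq:three},
\begin{equation}\label{eq:pairing}
(\forall u,v\in U)\quad\innp{v^{\sharp},u-z}=\D(u,z)+\D(z,v)-\D(u,v).
\end{equation}
Since $T_{i}z=z$, it follows that
\begin{equation}\label{eq:key}
(\forall i\in\I)(\forall u,v\in U)\quad\innp{(T_{i}v)^{\sharp},T_{i}u-z}=\innp{v^{\sharp},u-z}.
\end{equation}
Define a closed linear subspace $N$ and a closed affine subspace $V$ by
\[
N:=\overline{\spn}\{T_{i}u-u:u\in U,\ i\in\I\},\qquad
V:=z+\{(T_{i}v)^{\sharp}-v^{\sharp}:v\in U,\ i\in\I\}^{\perp}.
\]

Item (i) below says that $F$ is flat both in the primal and in the gradient coordinates.
In information geometry such sets are called doubly autoparallel \cite{OI}.

\begin{theorem}\label{thm:fix}
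Let $x\in U$. Then the following hold.
\begin{enumerate}
\item $F=U\cap V=\{y\in U:y^{\sharp}\perp N\}$.
\item $p:=\fP{F}(x)$ exists, and $V\cap(x+N)=F\cap(x+N)=\{p\}$.
\item A bounded sequence $(u_{k})_{k\in\NN}$ in $U\cap(x+N)$ converges weakly to $p$ if and
only if
\[
(\forall i\in\I)(\forall v\in U)\quad\innp{(T_{i}v)^{\sharp},u_{k}-T_{i}u_{k}}\to0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Let $y\in F$. Taking $u=y$ in \eqref{eq:key} gives $y\in V$, and taking $v=y$ gives
$y^{\sharp}\perp N$. Conversely, let $y\in U$ and $i\in\I$. From \eqref{eq:pairing},
$\D(z,T_{i}y)=\D(z,y)$ and $\D(T_{i}y,z)=\D(y,z)$, we obtain
\[
\D(y,T_{i}y)=\innp{y^{\sharp}-(T_{i}y)^{\sharp},y-z}\quad\text{and}\quad
\D(T_{i}y,y)=\innp{y^{\sharp},y-T_{i}y}.
\]
The first quantity vanishes if $y\in V$, and the second vanishes if $y^{\sharp}\perp N$.
In both cases $T_{i}y=y$, by Fact~\ref{fact:D}.

(ii): Set $p:=\bP{x+N}(z)$. By Fact~\ref{fact:P}, $p\in U\cap(x+N)$ and $p^{\sharp}\perp N$,
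so $p\in F$ by (i). For every $y\in F$, item (i) and \eqref{eq:three} yield
\[
\D(x,p)+\D(p,y)-\D(x,y)=\innp{y^{\sharp}-p^{\sharp},x-p}=0.
\]
Hence $p$ is the unique minimizer of $\D(x,\cdot)$ over $F$. If $y\in F\cap(x+N)$, then
$\innp{y^{\sharp}-p^{\sharp},y-p}=0$, so $y=p$ by \eqref{eq:strict}. Thus the affine subspace
$V\cap(x+N)$ meets the open set $U$ in the single point $p$. It therefore equals $\{p\}$.

(iii): By \eqref{eq:key},
\[
\innp{(T_{i}v)^{\sharp},u_{k}-T_{i}u_{k}}=\innp{(T_{i}v)^{\sharp}-v^{\sharp},u_{k}-z}.
\]
So the stated condition holds exactly when all weak sequential cluster points of
$(u_{k})_{k\in\NN}$ lie in $V$. These points lie in $x+N$ in any case, and (ii) completes
the proof.
\end{proof}

Note that (iii) makes no assumption on the location of the cluster points: boundary points
of $U$ are excluded by (ii).

We next show that surjective Bregman isometries with a fixed point are affine. See \cite{MPV}
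for related results on the cone of positive definite matrices.

\begin{lemma}\label{lem:affine}
Let $T$ be a Bregman isometry with $Tz=z$. Suppose that $\dim\HH<\infty$ or that $T(U)=U$.
Then $T(U)=U$, and there is an invertible bounded linear operator $A$ such that
\[
(\forall u\in U)\quad Tu=z+A(u-z),\qquad\text{and}\qquad\sup_{n\in\ZZ}\norm{A^{n}}<\infty.
\]
\end{lemma}

\begin{proof}
If $d$ is orthogonal to every $v^{\sharp}$, then \eqref{eq:strict}, applied to $z+td$ and $z$
with $t>0$ small, shows that $d=0$. We claim that also
$\{(Tv)^{\sharp}:v\in U\}^{\perp}=\{0\}$. This is clear if $T(U)=U$. If $\dim\HH<\infty$,
choose points $v_{j},u_{l}\in U$ such that $(v_{j}^{\sharp})_{j}$ and $(u_{l}-z)_{l}$ are
bases. By \eqref{eq:key} for $T$, the matrix $(\innp{(Tv_{j})^{\sharp},Tu_{l}-z})_{j,l}$ is
invertible, and the claim follows.

For $u,u'\in U$ and $\lambda\in[0,1]$, \eqref{eq:key} shows that
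$T(\lambda u+(1-\lambda)u')-\lambda Tu-(1-\lambda)Tu'$ is orthogonal to every
$(Tv)^{\sharp}$. So $T$ is affine on the open convex set $U$, that is, $Tu=z+A(u-z)$ for a
linear map $A\colon\HH\to\HH$. The set $\{u\in U:\D(u,z)\leq1\}$ is a bounded neighborhood of
$z$ that $T$ maps into itself. Hence $\sup_{n\geq0}\norm{A^{n}}<\infty$.

Suppose that $\dim\HH<\infty$, and take $n_{1}<n_{2}<\cdots$ with $A^{n_{j}}\to B$. If $Bd=0$
and $z+d\in U$, then $\D(z+d,z)=\D(z+A^{n_{j}}d,z)\to0$, so $d=0$. Thus $B$ and $A$ are
invertible, and $A^{n_{j}-n_{j+1}}\to\Id$. Given $u\in U$, the point
$z+A^{n_{j}-n_{j+1}}(u-z)$ lies in $U$ for large $j$, and $T^{n_{j+1}-n_{j}}$ maps it to $u$.
So $T(U)=U$ in this case too.

Finally, $T$ is injective by Fact~\ref{fact:D}. Apply the above to the Bregman isometry
$T^{-1}$ to bound the negative powers of $A$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:fix} also covers nonaffine isometries, and these exist. Take smooth compactly
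supported $\chi,\varphi\colon\RR\to\RR$ with $\chi=1$ on $[-1,1]$, $\varphi(0)=0$ and
$\varphi\not\equiv0$. Put $h(s,t):=\frac12(s-\varepsilon\chi(s)\varphi(t))^{2}$, so that
$h(s,t)-\frac12s^{2}$ has $C^{2}$ norm $O(\varepsilon)$. For small $\varepsilon>0$, the
function $f(x):=\sum_{l}h(x(l),x(l+1))$ is differentiable and strongly convex on
$\ell^{2}(\NN)$. Since $h$ and $\nabla h$ vanish on the curve $s=\varepsilon\varphi(t)$, the
mapping $x\mapsto(\varepsilon\varphi(x(0)),x(0),x(1),\ldots)$ is a nonaffine Bregman isometry
that fixes $0$.
\end{remark}

\section{Bregman circumcenter methods}\label{sec:method}

\subsection*{Bregman circumcenter mappings}

\begin{definition}{\rm\cite[Definition~4.4]{Ouyang}}
Set $\cS:=\{\Id,T_{1},\ldots,T_{m}\}$ and $\cS(x):=\{x,T_{1}x,\ldots,T_{m}x\}$. The
\emph{forward Bregman circumcenter mapping} induced by $\cS$ assigns to $x\in U$ the set
\[
\CC x:=\{c\in U\cap\aff\cS(x):(\forall i\in\I)\ \D(T_{i}x,c)=\D(x,c)\}.
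\]
We identify a singleton with its element.
\end{definition}

The projection formula below appears in \cite[Theorem~4.12(ii)]{Ouyang} under (H2). The proof
shows that (H2) always holds.

\begin{lemma}\label{lem:CC}
Let $x\in U$ and $y\in F$. Then $\CC x$ is the single point $c:=\bP{\aff\cS(x)}(y)$.
Moreover, $c\in U\cap(x+N)$ and
\begin{equation}\label{eq:decrease}
(\forall i\in\I)\quad\D(T_{i}x,c)=\D(x,c)=\D(x,y)-\D(c,y).
\end{equation}
\end{lemma}

\begin{proof}
For every $c\in U$,
\[
\D(T_{i}x,c)-\D(x,c)=\D(T_{i}x,y)-\D(x,y)-\innp{\nabla f(c)-\nabla f(y),T_{i}x-x},
\]
and $\D(T_{i}x,y)=\D(x,y)$. So a point $c\in U\cap\aff\cS(x)$ belongs to $\CC x$ if and only
if $\nabla f(c)-\nabla f(y)$ is orthogonal to every $T_{i}x-x$. Now use Fact~\ref{fact:P} and
$\aff\cS(x)\subseteq x+N$.
\end{proof}

If $f\circ T_{i}=f$ for all $i\in\I$, as in our counterexamples, then the definition of $\D$
gives
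\begin{equation}\label{eq:criterion}
c=\CC x\quad\Leftrightarrow\quad c\in U\cap\aff\cS(x)\ \text{ and }\
(\forall i\in\I)\ \innp{\nabla f(c),T_{i}x-x}=0.
\end{equation}

\subsection*{Convergence of forward Bregman circumcenter methods}

Here is our main result.

\begin{theorem}\label{thm:main}
Let $f$ be Legendre, and let $T_{1},\ldots,T_{m}$ be Bregman isometries with
$F\neq\varnothing$. Let $x_{0}\in U$, set $(\forall k\in\NN)$ $x_{k+1}:=\CC x_{k}$, and set
$p:=\fP{F}(x_{0})$. Then the following hold.
\begin{enumerate}
\item $(x_{k})_{k\in\NN}$ is a well-defined bounded sequence in $U$, and these statements
are equivalent:
\begin{enumerate}[label={\rm(\alph*)}]
\item $x_{k}\weakly p$;
\item every weak sequential cluster point of $(x_{k})_{k\in\NN}$ lies in $F$;
\item $(\forall i\in\I)(\forall v\in U)$ $\innp{(T_{i}v)^{\sharp},x_{k}-T_{i}x_{k}}\to0$.
\end{enumerate}
\item If $f$ is weakly consistent, then $x_{k}\weakly p$.
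\item If $\dim\HH<\infty$, then $x_{k}\to p$ if and only if at least one cluster point of
$(x_{k})_{k\in\NN}$ lies in $U$.
\item If $m=1$ and $T_{1}(U)=U$, then $x_{k}\to p$ in norm. The condition $T_{1}(U)=U$ is
automatic when $\dim\HH<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:CC}, the sequence is well defined and lies in $U\cap(x_{0}+N)$, and
\begin{equation}\label{eq:min}
x_{k+1}\text{ is the unique minimizer of }\D(\cdot,p)\text{ over }\aff\cS(x_{k}).
\end{equation}
By \eqref{eq:decrease}, $\D(x_{k},p)$ decreases to some $\delta\geq0$, and
\begin{equation}\label{eq:steps}
(\forall i\in\I)\quad\D(T_{i}x_{k},x_{k+1})=\D(x_{k},x_{k+1})\to0.
\end{equation}
All points $x_{k}$ and $T_{i}x_{k}$ belong to $C:=\{u\in U:\D(u,p)\leq\D(x_{0},p)\}$. By
Fact~\ref{fact:D}, $C$ is bounded, and hence $f$ is bounded on $C$.

(i): This follows from Theorem~\ref{thm:fix}(ii)\&(iii).

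(ii): Weak consistency and \eqref{eq:steps} give $x_{k}-x_{k+1}\weakly0$ and
$T_{i}x_{k}-x_{k+1}\weakly0$. Hence $x_{k}-T_{i}x_{k}\weakly0$ for every $i\in\I$, and (i)(c)
holds.

(iii): Necessity is clear. Suppose that $x_{k_{j}}\to\bar{x}\in U$, and let $i\in\I$. Then
$\D(T_{i}\bar{x},p)=\D(\bar{x},p)=\delta$. Since $T_{i}$ is continuous by
Lemma~\ref{lem:affine}, \eqref{eq:min} yields
\[
\delta\leq\D(x_{k_{j}+1},p)\leq\D\big(\tfrac12(x_{k_{j}}+T_{i}x_{k_{j}}),p\big)
\to\D\big(\tfrac12(\bar{x}+T_{i}\bar{x}),p\big).
\]
Strict convexity forces $T_{i}\bar{x}=\bar{x}$. Thus $\bar{x}\in F\cap(x_{0}+N)=\{p\}$ and
$\delta=0$. By lower semicontinuity, every cluster point $y$ satisfies $\D(y,p)=0$, that is,
$y=p$.

(iv): After a translation we may assume that $p=0$. Replacing $f$ by $\D(\cdot,0)$ does not
change $\D$, so we may also assume that $f=\D(\cdot,0)$. By Lemma~\ref{lem:affine}, $T_{1}$
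is the restriction of a linear operator $A$ with $A(U)=U$, $f\circ A=f$ on $U$, and
$\beta:=\sup_{n\in\ZZ}\norm{A^{n}}<\infty$. Moreover, $x_{0}\in N=\overline{\ran}(\Id-A)$.
Because $f(x_{k})=f(Ax_{k})$, convexity and \eqref{eq:min} show that
\[
x_{k+1}=(1-\lambda_{k})x_{k}+\lambda_{k}Ax_{k}\quad\text{for some }\lambda_{k}\in[0,1].
\]
Set $s_{k}:=\sum_{j<k}\lambda_{j}(1-\lambda_{j})$.

\emph{Case 1: $s_{k}\to\infty$.} We use sums of Bernoulli variables, as is customary for
Krasnosel'ski\u{\i}--Mann iterations (see \cite{CSV}). We have $x_{k}=\Pi_{k}x_{0}$, where
\[
\Pi_{k}:=\prod_{j<k}\big((1-\lambda_{j})\Id+\lambda_{j}A\big)=\sum_{n}\mu_{k}(n)A^{n}
\]
and $\mu_{k}$ is a probability distribution on $\ZZ$. Its generating polynomial has only real
zeros, so $\mu_{k}$ is unimodal. Using Fourier inversion and
$|1-\lambda+\lambda e^{\mathrm{i}\theta}|^{2}=1-2\lambda(1-\lambda)(1-\cos\theta)$, we get
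\[
\norm{\Pi_{k}(\Id-A)}\leq\beta\sum_{n}|\mu_{k}(n)-\mu_{k}(n-1)|=2\beta\max_{n}\mu_{k}(n)
\leq\frac{\beta}{\pi}\int_{-\pi}^{\pi}e^{-s_{k}(1-\cos\theta)}\,d\theta\to0.
\]
Since $\norm{\Pi_{k}}\leq\beta$ and $x_{0}\in\overline{\ran}(\Id-A)$, it follows that
$x_{k}\to0$.

\emph{Case 2: $(s_{k})_{k\in\NN}$ is bounded.} Then $b_{k}:=\min\{\lambda_{k},1-\lambda_{k}\}$
is summable. Let $n_{k}$ be the number of $j<k$ with $\lambda_{j}>\frac12$, and set
$y_{k}:=A^{-n_{k}}x_{k}$. Then $y_{k+1}=(1-b_{k})y_{k}+b_{k}A^{\pm1}y_{k}$, with a sign
depending on $k$. So every $y_{k}$ lies in the bounded set
$\conv\{A^{n}x_{0}:n\in\ZZ\}\subseteq N$, and $\sum_{k}\norm{y_{k+1}-y_{k}}<\infty$. Let
$y\in N$ be the limit of $(y_{k})_{k\in\NN}$.

Choose $r>1$ with $rx_{0}\in U$. Then $ry_{k}\in U$ for all $k$, so $ry\in\overline{U}$.
Since $0\in U$, this implies $y\in U$. By \eqref{eq:min} and the invariance of $f$, we have
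$f(y_{k+1})\leq f(\frac12(y_{k}+Ay_{k}))$. In the limit, $f(Ay)=f(y)\leq f(\frac12(y+Ay))$,
so $Ay=y$ by strict convexity. Hence $y\in F\cap N=\{0\}$, and
$\norm{x_{k}}\leq\beta\norm{y_{k}}\to0$.

The last assertion is part of Lemma~\ref{lem:affine}.
\end{proof}

\begin{remark}
By \eqref{eq:steps}, hypotheses (H3)--(H5) imply statement (i)(b). So Theorem~\ref{thm:main}
contains the weak convergence results of \cite[Theorems~4.12 and 4.14]{Ouyang}, without (H1)
and (H2) and with the limit identified.
\end{remark}

To obtain a rate, we compare the circumcenter with an average of the isometries. In the
Euclidean setting this idea goes back to \cite{BBS2,BOW1,BOW2}.

\begin{theorem}\label{thm:linear}
In the setting of Theorem~\ref{thm:main}, suppose that $\dim\HH<\infty$, that $x_{k}\to p$
with $x_{k}\neq p$ for all $k$, and that $f$ is twice differentiable at $p$ with
$\nabla^{2}f(p)$ positive definite. Let $A_{0}:=\Id$, let $A_{i}$ be the linear part of
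$T_{i}$, and let $\rho$ be the spectral radius of the restriction to $N$ of
\[
\frac{1}{(m+1)^{2}}\sum_{i,j=0}^{m}A_{i}^{-1}A_{j}.
\]
Then $\rho<1$, and
\[
\limsup_{k\to\infty}\frac{\D(x_{k+1},p)}{\D(x_{k},p)}\leq\rho,\qquad
\limsup_{k\to\infty}\norm{x_{k}-p}^{1/k}\leq\sqrt{\rho}.
\]
\end{theorem}

\begin{proof}
Set $|d|^{2}:=\innp{\nabla^{2}f(p)d,d}$, so that $\D(p+d,p)=\frac12|d|^{2}+o(|d|^{2})$.
Because $\D(p+A_{i}d,p)=\D(p+d,p)$ for small $d$, each $A_{i}$ is orthogonal for $|\cdot|$.
Because $\ran(A_{i}-\Id)\subseteq N$, each $A_{i}$ maps $N$ onto itself. With
$\bar{A}:=\frac{1}{m+1}\sum_{i=0}^{m}A_{i}$, we therefore have
$\rho=\max\{|\bar{A}d|^{2}:d\in N,\ |d|=1\}$.

If $d\in N$ and $|\bar{A}d|=|d|$, then $A_{i}d=A_{0}d=d$ for all $i$. So
$p+td\in F\cap(p+N)=\{p\}$ for small $t$, and $d=0$. Hence $\rho<1$.

Finally, $x_{k}-p\in N$ and $p+\bar{A}(x_{k}-p)\in\aff\cS(x_{k})$. By \eqref{eq:min},
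\[
\D(x_{k+1},p)\leq\D(p+\bar{A}(x_{k}-p),p)\leq(\rho+o(1))\D(x_{k},p).
\]
Since $\D(x_{k},p)\asymp\norm{x_{k}-p}^{2}$, both estimates follow.
\end{proof}

\begin{corollary}\label{cor:entropy}
Let $\HH=\RR^{n}$, and let $f$ be the energy or the Boltzmann--Shannon, Burg or Fermi--Dirac
entropy. For all Bregman isometries $T_{1},\ldots,T_{m}$ with $F\neq\varnothing$ and every
$x_{0}\in U$, the forward Bregman circumcenter method converges to $\fP{F}(x_{0})$, either in
finitely many steps or linearly.
\end{corollary}

\begin{proof}
These functions are separable and have positive definite Hessians on $U$. Combine
Lemma~\ref{lem:wc}(iii), Theorem~\ref{thm:main}(ii) and Theorem~\ref{thm:linear}.
\end{proof}

\subsection*{Divergence of forward Bregman circumcenter methods}

In both examples we first prescribe the iterates and then fit a convex function to them.
Bolte and Pauwels \cite{BP} used this strategy for other algorithms. The first example relies
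on the smooth convex interpolation theorem of \cite{AM,THG}. We include its short proof
because we need an invariant interpolant.

\begin{lemma}\label{lem:interp}
Let $c>0$, and let $(u_{\alpha},g_{\alpha},h_{\alpha})_{\alpha}$ be a nonempty family in
$\RR^{n}\times\RR^{n}\times\RR$ such that
\[
(\forall\alpha,\beta)\quad
h_{\alpha}-h_{\beta}-\innp{g_{\beta},u_{\alpha}-u_{\beta}}\geq c\norm{g_{\alpha}-g_{\beta}}^{2}.
\]
Then there is a differentiable convex $h\colon\RR^{n}\to\RR$ with $h(u_{\alpha})=h_{\alpha}$
and $\nabla h(u_{\alpha})=g_{\alpha}$ for all $\alpha$. Moreover, $h\circ\sigma=h$ for every
orthogonal map $\sigma$ such that $(u,g,t)\mapsto(\sigma u,\sigma g,t)$ permutes the family.
\end{lemma}

\begin{proof}
Set $\phi(w):=\sup_{\alpha}\big(\innp{w,u_{\alpha}}-h_{\alpha}+c\norm{w-g_{\alpha}}^{2}\big)$.
Then $\phi(w)\geq\innp{w,u_{\beta}}-h_{\beta}$, and by hypothesis equality holds at
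$w=g_{\beta}$. So $\phi$ is proper, lower semicontinuous and strongly convex. Its conjugate
$h:=\phi^{*}$ is finite and differentiable, with $h(u_{\beta})=h_{\beta}$ and
$\nabla h(u_{\beta})=g_{\beta}$. It inherits the invariance of $\phi$.
\end{proof}

\begin{example}\label{ex:finite}
There are a Legendre function $f$ on $\RR^{18}$, two commuting orthogonal matrices
$T_{1},T_{2}$ of order $8$ with $f\circ T_{i}=f$ and $F\neq\varnothing$, and a point
$x_{0}\in U$, such that the following hold.
\begin{enumerate}
\item The sequence $x_{k+1}=\CC x_{k}$ has exactly eight cluster points. They lie on $\bd U$,
and none of them is fixed by $T_{1}$ or $T_{2}$.
\item (H1), (H2), (H3) and (H5) are satisfied.
\end{enumerate}
\end{example}

\begin{proof}
Identify $\RR^{18}$ with $\RR^{8}\times\RR^{8}\times\mathbb{C}$, and index the coordinates of
$\RR^{8}$ modulo $8$. Let $Re_{l}:=e_{l+1}$ and $\omega:=e^{\mathrm{i}\pi/4}$, and set
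\[
R_{1}(y,y',s):=(Ry,y',\omega s),\qquad R_{2}(y,y',s):=(y,Ry',\bar{\omega}s),\qquad
T_{i}:=R_{i}^{-1}.
\]
Let $G$ be the finite abelian group generated by $R_{1}$ and $R_{2}$.

\emph{Step 1: a barrier.} Let $U$ be the set of all $(y,y',s)$ such that $y$ and $y'$ have
positive coordinates and $|s|<1$. Define
\[
g(y,y',s):=-\Big((1-|s|^{2})\prod_{l=0}^{7}y(l)y'(l)\Big)^{1/18}\quad\text{on }\overline{U},
\]
and $g:=+\infty$ elsewhere. The function $(a_{1}\cdots a_{17})^{1/18}$ is strictly concave and
strictly increasing in each variable on the open orthant. Hence $g\in\Gamma_{0}(\RR^{18})$, and
$g$ is smooth and strictly convex on $U$. Let $u\in\bd U$ and $v\in U$. Then $g(u)=0$, and
concavity of the $17$ factors gives $g(u+t(v-u))\leq t^{17/18}g(v)<0$ for $0<t\leq1$. So
$\partial g(u)=\varnothing$. By Fact~\ref{fact:Rn}, $g+h$ is Legendre for every differentiable
convex $h\colon\RR^{18}\to\RR$. Note that $g$ is $G$-invariant.

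\emph{Step 2: the iterates.} For $k\geq1$, set $b_{k}:=4^{-k}$, $q_{k}:=b_{k}/(1+b_{k})$ and
$M_{k}:=(1+b_{k})\Id-b_{k}R$. Then $M_{k}^{-1}=(1-q_{k})\sum_{r\geq0}q_{k}^{r}R^{r}$. Define
\[
y_{k}:=\Big(\prod_{j\geq k}M_{j}^{-1}\Big)e_{0}=\sum_{r\geq0}\pi_{k}(r)R^{r}e_{0},
\]
where $\pi_{k}$ is the convolution of the geometric distributions
$((1-q_{j})q_{j}^{r})_{r\geq0}$ over $j\geq k$. We have
$q_{k}^{r}\prod_{j\geq1}(1-q_{j})\leq\pi_{k}(r)\leq(\sum_{j\geq k}q_{j})^{r}\leq(\frac43b_{k})^{r}$.
Consequently,
\begin{equation}\label{eq:yk}
y_{k+1}=M_{k}y_{k},\qquad y_{k}=e_{0}+O(b_{k}),\qquad y_{k}(l)\asymp b_{k}^{l}\quad(0\leq l\leq7).
\end{equation}
Let $t_{1}:=\frac12$ and $t_{k+1}:=(\sqrt2(1+b_{k})-1-2b_{k})t_{k}$. Then
$0<t_{k+1}\leq\frac12t_{k}$ and $t_{k}\asymp(\sqrt2-1)^{k}$, so $b_{k}=o(t_{k})$. The points
$w_{k}:=(y_{k},y_{k},t_{k})$ lie in $U$. Checking each of the three components, we find that
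\begin{equation}\label{eq:wk}
w_{k+1}=(1+b_{k})(R_{1}w_{k}+R_{2}w_{k})-(1+2b_{k})R_{1}R_{2}w_{k}.
\end{equation}
Thus $w_{k+1}$ lies in the affine hull of $R_{1}w_{k}$, $R_{2}w_{k}$ and $R_{1}R_{2}w_{k}$.
The direction space of this hull is spanned by
\[
d_{k}:=(0,\ y_{k}-Ry_{k},\ (\omega-1)t_{k})\quad\text{and}\quad
d_{k}':=(y_{k}-Ry_{k},\ 0,\ (\bar{\omega}-1)t_{k}).
\]

\emph{Step 3: the gradients.} By \eqref{eq:yk}, $|g(w_{k})|\asymp b_{k}^{56/18}=O(b_{k}^{3})$,
and $(y_{k}-Ry_{k})(l)/y_{j}(l)=O(1/b_{k})$ for $j\in\{k,k+1\}$. Since
$\partial g/\partial y(l)=g/(18y(l))$, and similarly for $y'$, while the gradient of $g$ in $s$
is $O(|g|)$ for $|s|\leq\frac12$, we get
\begin{equation}\label{eq:small}
\kappa_{k}:=\innp{\nabla g(w_{k+1}),d_{k}}=O(b_{k}^{2}),\qquad
\innp{\nabla g(w_{k}),w_{k}-R_{i}w_{k}}=O(b_{k}^{2}).
\end{equation}
By symmetry, $\innp{\nabla g(w_{k+1}),d_{k}'}=\kappa_{k}$ as well. With numbers $\tau_{k}$ to
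be chosen, set
\[
\nu_{k}:=\big(e_{0}+(1-\tau_{k})e_{1},\ e_{0}+(1-\tau_{k})e_{1},\ 1\big).
\]
Then
\[
\innp{\nu_{k+1},d_{k}}=\innp{\nu_{k+1},d_{k}'}
=y_{k}(1)-y_{k}(7)+\tau_{k+1}\big(y_{k}(0)-y_{k}(1)\big)-\big(1-\tfrac{1}{\sqrt2}\big)t_{k}.
\]
For large $k$, choose $\tau_{k+1}$ so that this number equals $-\kappa_{k}/t_{k+1}$. This means
that
\begin{equation}\label{eq:orth}
\nabla g(w_{k+1})+t_{k+1}\nu_{k+1}\ \perp\ \{d_{k},d_{k}'\}.
\end{equation}
By \eqref{eq:yk}, \eqref{eq:small} and $b_{k}=o(t_{k})$, we have
$\tau_{k+1}=(1-\frac{1}{\sqrt2}+o(1))t_{k}$. So $\tau_{k}/t_{k}\to\frac{1}{\sqrt2}$, and
$\frac12t_{k}\leq\tau_{k}\leq1$ for large $k$.

\emph{Step 4: interpolation.} We claim that, for large $k_{0}$, Lemma~\ref{lem:interp} applies
to the triples $(\sigma w_{k},t_{k}\sigma\nu_{k},\frac12t_{k}^{2})$ with $\sigma\in G$ and
$k\geq k_{0}$. By invariance, it is enough to consider $\alpha=(\sigma,j)$ and
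$\beta=(\Id,k)$ with $\alpha\neq\beta$. Set $r:=\min\{j,k\}$. Let $\chi:=0$ if $\sigma=\Id$,
and $\chi:=1$ otherwise. By \eqref{eq:yk},
\[
\innp{\nu_{k},w_{k}}=2+t_{k}+O(b_{k}),\qquad
\innp{\nu_{k},\sigma w_{j}}\leq2-\chi\tau_{k}+t_{j}+O(b_{j}).
\]
Therefore
\[
\tfrac12t_{j}^{2}-\tfrac12t_{k}^{2}-t_{k}\innp{\nu_{k},\sigma w_{j}-w_{k}}
\geq\tfrac12(t_{j}-t_{k})^{2}+\chi t_{k}\tau_{k}-O(t_{r}b_{r}).
\]
If $j\neq k$, then $|t_{j}-t_{k}|\geq\frac12t_{r}$. If $j=k$, then
$\chi t_{k}\tau_{k}\geq\frac12t_{r}^{2}$. So the right-hand side is at least
$\frac{1}{10}t_{r}^{2}$ once $k_{0}$ is large. On the other hand, $\norm{\nu_{k}}^{2}\leq5$
gives $\norm{t_{j}\sigma\nu_{j}-t_{k}\nu_{k}}^{2}\leq20t_{r}^{2}$. The claim holds with
$c=\frac{1}{200}$.

Let $h$ be the resulting $G$-invariant function, and set $f:=g+h$. Then $f$ is Legendre and
$G$-invariant, and $\nabla f(w_{k})=\nabla g(w_{k})+t_{k}\nu_{k}$ for $k\geq k_{0}$. The point
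$(\mathbf{1},\mathbf{1},0)$, with $\mathbf{1}:=\sum_{l}e_{l}$, belongs to $F$.

(i): Set $x_{k}:=(T_{1}T_{2})^{k}w_{j}$, where $j:=k_{0}+k$. The map $(R_{1}R_{2})^{k+1}\in G$
sends $\cS(x_{k})$ to $\{R_{1}R_{2}w_{j},R_{2}w_{j},R_{1}w_{j}\}$ and $x_{k+1}$ to $w_{j+1}$.
So \eqref{eq:wk}, \eqref{eq:orth} and \eqref{eq:criterion} give $x_{k+1}=\CC x_{k}$. Since
$x_{k}-(e_{-k},e_{-k},0)\to0$, the cluster points are the eight points $(e_{l},e_{l},0)$.

(ii): (H1) holds by linearity, (H2) by Lemma~\ref{lem:CC}, and (H3) by the continuity of $\D$
on $U\times U$. Finally, \eqref{eq:small} yields
\[
\D(x_{k},T_{i}x_{k})=\D(R_{i}w_{j},w_{j})=\innp{\nabla f(w_{j}),w_{j}-R_{i}w_{j}}
=O(b_{j}^{2}+t_{j})\to0,
\]
which gives (H5).
\end{proof}

By Theorem~\ref{thm:main}(iii), the boundary of $U$ is the only obstruction in finite
dimensions. In infinite dimensions, divergence can occur when there is no boundary at all.

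\begin{example}\label{ex:infinite}
There are a separable Hilbert space $\HH$, a Legendre function $f$ with $\dom f=\HH$, a
norm-preserving linear operator $T$ with $f\circ T=f$ and $\Fix T=\{0\}$, and a point
$x_{0}\in\HH$, such that the following hold for $\cS=\{\Id,T\}$.
\begin{enumerate}
\item The sequence $x_{k+1}=\CC x_{k}$ has exactly two weak sequential cluster points, and
neither is fixed by $T$.
\item (H1), (H2) and (H4) are satisfied, whereas (H3) and (H5) both fail.
\end{enumerate}
\end{example}

\begin{proof}
We construct $\HH$ inside $\KK:=\ell^{2}(\ZZ)\times\RR$. For $x\in\KK$, let $x(l)$ be the
$l$th coordinate of its first component. Define the orthogonal operator $Q$ by
$Q(e_{l},0):=(e_{l+1},0)$ and $Q(0,1):=(0,-1)$. Set
\[
v_{l}:=Q^{l}(e_{0},1)=(e_{l},(-1)^{l}),\qquad E_{l}:=\spn\{v_{l},v_{l+1}\}.
\]

\emph{Step 1: the iterates.} For $k\geq2$, set $b_{k}:=2^{-k}$, $\varepsilon_{k}:=(-1)^{k}$ and
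$M_{k}:=(1-b_{k})\Id+b_{k}Q^{\varepsilon_{k}}$. The product $\Pi_{k}:=\prod_{j\geq k}M_{j}$
converges in norm to an invertible operator. Put $y_{k}:=\Pi_{k}^{-1}v_{0}$, so that
$y_{k+1}=M_{k}y_{k}$. From $M_{j}^{-1}=\Id+b_{j}(\Id-Q^{\varepsilon_{j}})+O(b_{j}^{2})$ we obtain
\begin{equation}\label{eq:expand}
\begin{aligned}
y_{k}&=(1+2b_{k})v_{0}-\tfrac43b_{k}v_{\varepsilon_{k}}-\tfrac23b_{k}v_{-\varepsilon_{k}}+O(b_{k}^{2}),\\
y_{k+1}&=(1+b_{k})v_{0}-\tfrac13b_{k}v_{\varepsilon_{k}}-\tfrac23b_{k}v_{-\varepsilon_{k}}+O(b_{k}^{2}).
\end{aligned}
\end{equation}
Let $d_{k}:=Q^{\varepsilon_{k}}y_{k}-y_{k}$ and $L_{k}:=\spn\{v_{0},v_{\varepsilon_{k}}\}$.
Let $r_{k}$ be the derivative of $\frac{1}{16}\dist(\cdot,L_{k})^{2}$ at $y_{k+1}$ in the
direction $d_{k}$. Both $y_{k+1}$ and $d_{k}$ are within $O(b_{k})$ of $L_{k}$, so
$r_{k}=O(b_{k}^{2})$. Moreover, $d_{k}(\varepsilon_{k})=1+O(b_{k})$ and
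$d_{k}(0)+d_{k}(\varepsilon_{k})=y_{k}(-\varepsilon_{k})-y_{k}(\varepsilon_{k})$. Hence, for
large $k$,
\begin{equation}\label{eq:tau}
\begin{aligned}
a_{k}&:=-y_{k+1}(\varepsilon_{k})=\tfrac13b_{k}+O(b_{k}^{2}),\\
\tau_{k}&:=\frac{d_{k}(0)+d_{k}(\varepsilon_{k})+r_{k}}{d_{k}(\varepsilon_{k})}
=\tfrac23b_{k}+O(b_{k}^{2}).
\end{aligned}
\end{equation}
From some index $k_{1}$ on, both sequences decrease strictly to $0$, and
$\tau_{k}\leq3a_{k}\leq1$. Define $\psi\colon\RR\to\RR$ by $\psi(0):=0$ and the following
derivative: $\psi'=1$ on $[0,\infty[$, $\psi'(-a_{k})=1-\tau_{k}$ for $k\geq k_{1}$, $\psi'$ is
affine between consecutive points $-a_{k}$, and $\psi'$ is constant to the left of
$-a_{k_{1}}$. Then $\psi$ is convex and $C^{1}$, $0\leq\psi'\leq1$, and
$|\psi(t)-t|\leq\frac32t^{2}$.

\emph{Step 2: the function.} We smooth a maximum by the familiar device of averaging over
random perturbations. For $x\in\KK$, $l\in\ZZ$ and $\xi\in[0,\frac18]$, set
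\[
q_{l}(x,\xi):=\psi(x(l))+\psi(x(l+1))+\xi\dist(x,E_{l})^{2},\qquad
q(x):=\tfrac12+\tfrac18\norm{x}^{2}.
\]
Let $(\xi_{l})_{l\in\ZZ}$ be independent and uniformly distributed on $[0,\frac18]$, and define
\begin{equation}\label{eq:Phi}
\Phi(x):=\mathbb{E}\,\max\Big\{q(x),\ \sup_{l\in\ZZ}q_{l}(x,\xi_{l})\Big\}.
\end{equation}
The functions $q$ and $q_{l}(\cdot,\xi)$ are convex and equi-Lipschitz on bounded sets. We have
$q_{l}(x,\xi)\leq q(x)$ whenever $|x(l)|\leq\frac14$ and $|x(l+1)|\leq\frac14$. So on each ball
of radius $\frac18$, the supremum may be restricted to a finite set of indices that does not
depend on $(\xi_{l})_{l\in\ZZ}$. In particular, $\Phi$ is finite, convex and continuous. Since
$q_{l+1}(Qx,\xi)=q_{l}(x,\xi)$, we also have $\Phi\circ Q=\Phi$.

We evaluate the competing terms at $y_{k+1}$ by means of \eqref{eq:expand}. Uniformly in $\xi$,
\[
q_{l}(y_{k+1},\xi)=
\begin{cases}
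1+\frac23b_{k}+O(b_{k}^{2}),&\text{if }\{l,l+1\}=\{0,\varepsilon_{k}\};\\
1+\frac13b_{k}+O(b_{k}^{2}),&\text{if }\{l,l+1\}=\{0,-\varepsilon_{k}\}.
\end{cases}
\]
All other terms, including $q(y_{k+1})$, are at most $\frac34+O(b_{k})$. Hence there is an even
$k_{0}\geq k_{1}$ such that, for every $k\geq k_{0}$, we have $y_{k+1}(0)>0$ and
\begin{equation}\label{eq:local}
\Phi(x)=\psi(x(0))+\psi(x(\varepsilon_{k}))+\tfrac{1}{16}\dist(x,L_{k})^{2}
\quad\text{for $x$ near }y_{k+1}.
\end{equation}
By \eqref{eq:tau}, it follows that
\begin{equation}\label{eq:critical}
(\forall k\geq k_{0})\quad
\innp{\nabla\Phi(y_{k+1}),d_{k}}=d_{k}(0)+(1-\tau_{k})d_{k}(\varepsilon_{k})+r_{k}=0.
\end{equation}

\emph{Step 3: the space.} Regard $\ell^{2}(\NN)$ as a subspace of $\ell^{2}(\ZZ)$, and set
\[
\HH:=\Pi_{k_{0}}^{-1}\big(\ell^{2}(\NN)\times\RR\big),\qquad T:=Q|_{\HH},\qquad f:=\Phi|_{\HH}.
\]
The subspace $\HH$ is closed, contains $y_{k_{0}}$, and satisfies $Q\HH\subseteq\HH$. Clearly
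$f\circ T=f$ and $\Fix T=\{0\}$. We claim that
\begin{equation}\label{eq:miss}
(\forall l\in\ZZ)\quad\HH\cap E_{l}=\{0\}.
\end{equation}
On $\ell^{2}(\ZZ)$, the operator $\Pi_{k_{0}}$ is the convolution with the Laurent coefficients
of
\[
\vartheta(\zeta):=\prod_{j\geq k_{0}}(1-b_{j}+b_{j}\zeta^{\varepsilon_{j}}),
\]
which is holomorphic on $\mathbb{C}\smallsetminus\{0\}$ and has $\vartheta(1)=1$. If
$\alpha v_{l}+\beta v_{l+1}\in\HH$, then the Laurent series of
$\zeta^{l}(\alpha+\beta\zeta)\vartheta(\zeta)$ has no negative powers, so this function is
entire. It vanishes at $-b_{j}/(1-b_{j})$ for all odd $j\geq k_{0}$, and these points
accumulate at $0$. So it vanishes identically, and $\alpha=\beta=0$.

\emph{Step 4: $f$ is Legendre.} By \eqref{eq:miss}, each $\dist(\cdot,E_{l})^{2}$ is a strictly
convex quadratic form on $\HH$. Thus, on any segment in $\HH$, the integrand in \eqref{eq:Phi}
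is almost surely a maximum of finitely many strictly convex functions. So $f$ is strictly
convex.

Let $x\in\HH\smallsetminus\{0\}$. By \eqref{eq:miss}, the independent random variables
$q_{l}(x,\xi_{l})$ have no atoms. So, almost surely, exactly one of the finitely many relevant
terms attains the maximum at $x$, and the integrand is differentiable at $x$. By dominated
convergence, $f$ is G\^ateaux differentiable at $x$. Near $0$ we have $f=q$, so $f$ is
differentiable there too.

Finally, $q(x)\leq f(x)\leq f(0)+\innp{\nabla f(x),x}$ and $f(0)=\frac12$ give
$\norm{x}\leq8\norm{\nabla f(x)}$. Thus $(\partial f)^{-1}$ is bounded on bounded sets, and $f$
is Legendre.

(i): Set $x_{k}:=Q^{\lfloor k/2\rfloor}y_{j}$, where $j:=k_{0}+k$. Then $x_{0}\in\HH$, and
\[
x_{k+1}=
\begin{cases}
(1-b_{j})x_{k}+b_{j}Qx_{k},&\text{if $k$ is even};\\
b_{j}x_{k}+(1-b_{j})Qx_{k},&\text{if $k$ is odd}.
\end{cases}
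\]
So every $x_{k}$ lies in $\HH$, and $x_{k+1}\in\aff\cS(x_{k})$. The operator
$Q^{-\lfloor(k+1)/2\rfloor}$ sends $x_{k+1}$ to $y_{j+1}$ and $Tx_{k}-x_{k}$ to
$\varepsilon_{j}d_{j}$. So \eqref{eq:critical} and \eqref{eq:criterion} give
$x_{k+1}=\CC x_{k}$. Since $x_{k}-v_{\lfloor k/2\rfloor}\to0$, the weak sequential cluster
points are $(0,1)$ and $(0,-1)$, and $T$ interchanges them.

(ii): (H1) and (H4) are clear, and (H2) follows from Lemma~\ref{lem:CC}. By \eqref{eq:local},
$\nabla\Phi(y_{j})=(e_{0}+e_{-\varepsilon_{j}},0)+o(1)$. Hence, for large $k$,
\[
\D(x_{k},Tx_{k})=\innp{\nabla\Phi(y_{j}),y_{j}-Q^{-1}y_{j}}
=\innp{e_{0}+e_{-\varepsilon_{j}},e_{0}-e_{-1}}+o(1).
\]
Along odd $k$ this tends to $1$, so (H5) fails in view of \eqref{eq:steps}. Along even $k$ it
tends to $0$, although $x_{4k}\weakly(0,1)\notin\Fix T$. So (H3) fails too.
\end{proof}

We have not tried to minimize the dimension in Example~\ref{ex:finite}. Finding the least
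dimension in which the method can diverge is left for future work.

\end{document}
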